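# Preserving the treatment policy p-value when adjusting for crossover: the unavoidable large-sample cost and how to minimize it

Claude

*Autonomous unpublished manuscript*

## Abstract

Michiels, Vandebosch and Vansteelandt adjust for crossover in randomized trials with an instrumental variable analysis that reproduces the $p$-value of the treatment policy test. We ask how precise a confidence interval with this property can be. In their constant hazards difference model, with one-way crossover and bounded hazards, we prove a large-sample lower bound for all such equal-tailed intervals at effects of order $n^{-1/2}$. In the normal limit, one nested family of intervals attains the bound at every level and effect size. It strictly improves on inverting the treatment policy score whenever the correlation $\rho$ of that score with the efficient score is below one.

We measure precision by expected length, after extending the interval to reach the true value. As $\rho\to1$, the worst-case cost of preservation has order $(1-\rho^2)^{3/2}$, whereas score inversion pays order $1-\rho^2$. As $\rho\to0$, a worst-case inflation of order $1/\rho$ is unavoidable, and the best 95% interval improves on score inversion by a worst-case factor tending to about 3.84.

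Our implementation preserves the $p$-value exactly. Given consistent nuisance estimators, it is asymptotically valid under conditionally independent censoring. It attains the bound when follow-up is complete or crossover carries no prognostic information.

*Keywords*: Confidence interval, Hypothetical estimand, Instrumental variable, Intention to treat, Treatment switching

## 1 Introduction

Oncology trials often let control patients take the experimental treatment once their disease progresses. The primary analysis still compares the arms as randomized, and so targets a treatment policy estimand. A second analysis then estimates the effect without crossover. It is awkward when one of these analyses finds an effect and the other does not.

Several methods are designed to prevent this. G-estimation of rank preserving structural failure time models usually inverts the test used in the primary analysis, so the two $p$-values coincide [1, 10, 14]. For structural nested cumulative survival time models (SNCSTMs), the estimator of Ying and Tchetgen Tchetgen [15] lacks this property. Michiels et al. [9] restored it with a doubly robust score that reduces to the treatment policy score at zero effect. Their analysis of the HELIOS trial also shows a tension. The treatment policy $p$-value of 0.12 is reproduced when covariates are ignored, but using them changes it to 0.08.

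The treatment policy score leaves information unused. It ignores covariates, and it gives full weight to late deaths, which occur when the arms are treated almost alike. Weighted log-rank tests recover some of this information [2, 7], but they change the $p$-value. One therefore seems forced to choose between agreement and precision.

In this paper, we determine how much precision must be given up. The answer is often much less than score inversion gives up, although it is unbounded in the worst case. The optimal interval requires only the solution of two equations in bivariate normal probabilities.

Some ingredients are classical. Confidence limits obtained by ordering the sample space go back to Buehler [3]. Ordering first by a test decision and then by an estimate resembles the stage-wise ordering for group sequential trials [11]. The link between most powerful tests and most accurate limits is standard [8, Section 3.5]. Agreement between tests and intervals has also been studied for binomial data [5], where Hawila and Berg [6] correct an interval to match a given exact test. To our knowledge, the optimal family that preserves a prescribed $p$-value at all levels, and the sharp evaluation of its cost, are new.

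## 2 Estimands

The parameter of interest is the hazard difference $\beta$ of Section 3.2. Under a further assumption of effect homogeneity, $\exp(\beta t)$ is the ratio of the survival probabilities at time $t$ under sustained experimental and sustained control treatment. Confidence limits for $\beta$ thus give limits for this hypothetical risk ratio.

### 2.1 Preserving the p-value

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Write $\bar\Phi=1-\Phi$ and $z_a=\Phi^{-1}(1-a)$. If $p$ is the one-sided treatment policy $p$-value for benefit, put $W_n=\Phi^{-1}(1-p)$.

A lower confidence limit with error probability $a$ *preserves the $p$-value* if it is positive exactly when $W_n>z_a$. Upper limits are treated symmetrically. An equal-tailed interval consists of two limits, each with error probability at most $\alpha<1/2$. The restriction to intervals matters, because an arbitrary confidence set can be made to agree with the test by adding or deleting the point zero.

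Our main bound concerns the probability of excluding each false value. We summarize it by the *extended length*
$$(\beta-\text{lower limit})_++(\text{upper limit}-\beta)_+ .$$
This equals the ordinary length whenever the interval covers $\beta$.

## 3 Instrumental variable confidence intervals

### 3.1 Notation

We observe $n$ independent and identically distributed patients up to time $\tau$. As in [9], $Z=1$ denotes the control arm, $\mathbf L$ the baseline covariates, and $D(t)=1$ the use of control treatment at time $t$. Let $A(t)=\int_0^tD(s)\,ds$.

Experimental patients never take control treatment. Control patients start on it and may cross over once, at one of finitely many visits after baseline. The visits are $0=t_1<\dots<t_J$, and $t_{J+1}=\tau>t_J$.

Let $\tilde T$ and $C$ be the survival and censoring times. Put $T=\min(\tilde T,C,\tau)$, $\delta=I(\tilde T\le C\wedge\tau)$, $N(t)=\delta I(T\le t)$ and $Y(t)=I(T\ge t)$.

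### 3.2 Model

Let $\tilde T(1_j,0)$ be the survival time under control treatment at the first $j$ visits and experimental treatment afterwards. The SNCSTM of [9, 15] states that, for $t\ge t_j$,
$$
\frac{P\{\tilde T(1_j,0)>t\mid \bar D(t_j)=\bar1,Z=1,\mathbf L,\tilde T\ge t_j\}}
{P\{\tilde T(1_{j-1},0)>t\mid \bar D(t_j)=\bar1,Z=1,\mathbf L,\tilde T\ge t_j\}}
=e^{-\beta(t\wedge t_{j+1}-t_j)}, \tag{1}
$$
where a bar denotes a history.

### 3.3 Assumptions

1. **Randomization and exclusion.** The arm $Z$ is independent of $\mathbf L$ and the potential survival times, and affects survival only through treatment. The probability $\eta=P(Z=1)\in(0,1)$ is known.
2. **Conditionally independent censoring.** $C$ is independent of $(\tilde T,Z,\bar D)$ given $\mathbf L$.
3. **Boundedness.** For a constant $K$, we have $|\beta|\le K$ and $P(C\ge\tau\mid\mathbf L)\ge1/K$. The hazard of death given $Z$, $\mathbf L$ and the treatment history lies in $[1/K,K]$.

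Let $\mathcal P_K$ denote the laws satisfying (1) and these assumptions. Crossover may depend on unmeasured prognosis. By [9, Lemma 1], each such law satisfies
$$
S_0(t\mid\mathbf L):=P(\tilde T\ge t\mid Z=0,\mathbf L)=E\{I(\tilde T\ge t)e^{\beta A(t)}\mid Z=1,\mathbf L\}. \tag{2}
$$

### 3.4 Interval by Michiels et al.

For bounded functions $g$ and $h$, define
$$
U(b;g,h)=(Z-\eta)\int_0^\tau g(t,\mathbf L)e^{bA(t)}\big[dN(t)-Y(t)\{bD(t)+h(t,\mathbf L)\}dt\big].
$$
This has mean zero at $b=\beta$. Near zero effect, the score of [9] without covariates is first-order equivalent to $U(b;1,\lambda^\circ)$, where $\lambda^\circ(t)dt=E\{dN(t)\}/E\{Y(t)\}$. The treatment policy (log-rank) score is $U^\circ=U(0;1,\lambda^\circ)$.

A better choice uses the hazard $\lambda(t\mid\mathbf L)$ of the experimental arm and the weight
$$
g^*=\frac{m'}{\lambda},\qquad
m(t\mid\mathbf L)=\frac{E\{Y(t)A(t)e^{\beta A(t)}\mid Z=1,\mathbf L\}}{E\{Y(t)e^{\beta A(t)}\mid Z=1,\mathbf L\}},
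$$
where the prime denotes a time derivative. By assumptions 2 and 3, $m$ is Lipschitz and $g^*$ is bounded.

At a law with $\beta=0$, put
$$U^*=U(0;g^*,\lambda),\qquad \mathcal I=E(U^{*2}),\qquad \rho=\operatorname{corr}(U^\circ,U^*).$$
Appendix C shows that $\rho>0$. It also shows that, when $\beta=\theta/\sqrt{n\mathcal I}$, the standardized estimator based on $g^*$ and the statistic $W_n$ converge jointly to
$$
(X,W)\sim Q_\theta=N\left\{\begin{pmatrix}\theta\\ \rho\theta\end{pmatrix},\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right\}. \tag{3}
$$

On this scale, the standardized score $U(b;1,\lambda^\circ)$ for testing a value $u$ becomes $W-\rho u$. Inverting it gives the lower limit $(W-z_a)/\rho$. The limit $X-z_a$ is more accurate when $\rho<1$, but does not preserve the $p$-value.

No shift-equivariant limit resolves this conflict. Suppose that $\ell(x+u,w+\rho u)=\ell(x,w)+u$ for all $u$, and that $\ell>0$ exactly when $w>z_a$. Then $\ell>u$ exactly when $w-\rho u>z_a$, so $\ell=(w-z_a)/\rho$.

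### 3.5 Optimal interval

Given observed values $(x,w)$, let $\ell_a=\ell_a(x,w;\rho)$ be the solution $u$ of
$$
\begin{cases}
Q_u(W>z_a,\ X>x)=a, & \text{if } w>z_a,\\
Q_u(W\le z_a,\ X\le x)=1-a, & \text{if } w\le z_a.
\end{cases} \tag{4}
$$
We propose the interval $[\ell_\alpha,\ell_{1-\alpha}]$ and the median unbiased estimate $\ell_{1/2}$.

Theorem 1 in Appendix A shows that these limits are exact and preserve the $p$-value. The intervals are also nested, although the ordering of outcomes in (4) changes with the level. Every other valid lower limit $\ell$ that preserves the $p$-value satisfies
$$
Q_\theta(\ell>u)\le Q_\theta(\ell_a>u)\qquad\text{for all }u<\theta. \tag{5}
$$
Theorem 4 in Appendix D extends (5), in large samples, to procedures that use the trial data in any way.

### 3.6 Cost of preserving the p-value

Fix $\alpha$, and write $z=z_\alpha$ and $\Psi(y)=y\Phi(y)+\varphi(y)$. The unconstrained interval $X\pm z$ has expected extended length $R_0=2\Psi(z)$. For score inversion it is $R_0/\rho$. Let $R(\theta,\rho)$ be its value for (4). By (5), this is the smallest value compatible with preservation.

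Theorem 2 in Appendix B gives four results. For $\rho<1$,
$$
R_0<R(\theta,\rho)<R_0/\rho,\qquad R(\theta,\rho)\to R_0\quad\text{as }|\theta|\to\infty. \tag{6}
$$
As $\rho\to1$, uniformly in $\theta$,
$$
R(\theta,\rho)=R_0+\Big\{\frac{2}{3\sqrt\pi}\,|\theta|\,\varphi(|\theta|-z)+o(1)\Big\}(1-\rho^2)^{3/2}. \tag{7}
$$
As $\rho\to0$,
$$
\sup_\theta R(\theta,\rho)\sim\frac{\kappa}{\rho},\qquad \kappa=\max_{s>0}s\,\Phi(z-s), \tag{8}
$$
$$
R(0,\rho)\sim2(1-\alpha)\sqrt{2\log(1/\rho)}. \tag{9}
$$

For 95% intervals, $R_0\approx3.939$ and $\kappa\approx1.026$. When $\rho$ is near one, the largest relative cost is about $0.083(1-\rho^2)^{3/2}$, compared with $0.5(1-\rho^2)$ for score inversion. Almost all of the latter loss is then avoidable.

When $\rho$ is small, the worst case can be improved by the factor $R_0/\kappa\approx3.84$ and no more. The cost diverges even when the treatment has no effect, though only at the slow rate (9).

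The order $1/\rho$ does not depend on equal tails or on extending the length. Take any interval with two-sided coverage $1-2\alpha$ that contains zero whenever $|W|<z$. It contains both $0$ and $\theta$ with probability at least $Q_\theta(|W|<z)-2\alpha$. For $\alpha=0.025$ and $\theta=1.6/\rho$, its ordinary expected length therefore exceeds $0.94/\rho$.

### 3.7 One-step implementation

The following steps combine a one-step update, as in [9], with cross-fitting [4].

1. Compute the treatment policy scores
$$\hat U_i^\circ=\int_0^\tau\{Z_i-\bar Z(t)\}\{dN_i(t)-Y_i(t)\,d\hat\Lambda(t)\}.$$
Here $\bar Z(t)$ is the mean of $Z$ in the risk set and $\hat\Lambda$ is the pooled Nelson–Aalen estimator. Obtain $W_n$ from the one-sample t-test on these scores.
2. Let $\hat\beta_0$ solve $\sum_i(Z_i-\eta)Y_i(\tau)e^{bA_i(\tau)}=0$.
3. Split the sample in half. For patient $i$, let $U_i$ and $\dot U_i$ be $U(b;\hat g,\hat h)$ and its derivative in $b$, evaluated at $\hat\beta_0$. The estimates $(\hat g,\hat h)$ of $(g^*,\lambda)$ come from the other half.
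4. Compute
$$\hat\beta=\hat\beta_0-\frac{\sum_i U_i}{\sum_i\dot U_i},\qquad \hat s=\frac{(\sum_i U_i^2)^{1/2}}{|\sum_i\dot U_i|}.$$
5. Let $\hat\rho$ be the sample correlation of $U_i$ and $\hat U_i^\circ$, truncated to $[n^{-1/4},1-1/n]$.
6. Report $\hat\ell_a=\hat s\,\ell_a(\hat\beta/\hat s,W_n;\hat\rho)$ for $a=\alpha$ and $a=1-\alpha$.

Theorem 3 in Appendix C establishes validity along every convergent sequence of laws in $\mathcal P_K$, however fast or slowly the effect shrinks. The estimates in step 3 must be bounded and consistent, but no rate is required.

## 4 Illustration

Every $\rho\in(0,1)$ arises from crossover alone. Consider a null law with constant hazard, no covariates and complete follow-up. At time $t_2$, each surviving control patient stays on control with probability $q$ and otherwise crosses over.

Then $m'=1$ before $t_2$ and $m'=q$ afterwards. If a fraction $f$ of the deaths in the trial occurs before $t_2$, Lemma 2 gives
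$$
\rho^2=\frac{\{f+q(1-f)\}^2}{f+q^2(1-f)}.
$$
At $f=q/(1+q)$ this equals $4q/(1+q)^2$, which ranges over $(0,1)$.

Taking $q=0.37$ mimics the 63% crossover in HELIOS and gives $\rho^2\approx0.79$. Score inversion is then 12.6% longer than the unconstrained interval. The leading term of (7) is at most about 0.8% of $R_0$. This is a stylized calculation and does not use the HELIOS data.

As a numerical example of (4), let $\rho=0.7$, $x=3.5$ and $w=2.45$, so that the two-sided treatment policy $p$-value is 0.014.

| Method | 95% interval for $\theta$ | Preserves the $p$-value |
|---|---|---|
| Unconstrained | [1.5; 5.5] | no |
| Score inversion | [0.7; 6.3] | yes |
| Equation (4) | [1.6; 5.5] | yes |

## 5 Discussion

Agreement with the primary test does not require estimation with the primary score. It only dictates on which side of zero each confidence limit lies. The largest cost arises when an informative estimate is far from zero while the primary test is not significant, since every agreeing interval must then reach back to zero.

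Theorems 1 and 2 use only the limit (3). They apply to any other adjustment method whose estimator and primary test have that joint limit. Preservation of the $p$-value can thus be imposed after estimation, and does not by itself indicate that a method relies on weak assumptions.

Our results for trials are asymptotic and assume the constant effect model (1). When censoring and prognostic crossover occur together, the procedure of Section 3.7 remains valid, and it still improves on score inversion near zero effect if $\rho<1$. We have not shown that it attains the bound in that case, because the crossover history of censored patients may carry further information.

## Appendix A: Optimal limits

**Theorem 1.** *Consider (3) with $0<\rho<1$, and let $0<a<1$.*

*(a) Equation (4) has a unique solution. It is positive if $w>z_a$ and negative otherwise, and $Q_u(\ell_a>u)=a$ for every $u$.*

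*(b) For each $(x,w)$, $\ell_a$ is strictly increasing in $a$.*

*(c) If $Q_u(\ell>u)\le a$ for every $u$ and $\{\ell>0\}=\{W>z_a\}$, then (5) holds. For $\ell=(W-z_a)/\rho$, the inequality is strict unless $u=0$.*

**Proof**

(a) The probability $Q_u(W>z_a,X>x)$ increases continuously and strictly from 0 to 1 in $u$. At $u=0$ it is below $a$. The first equation in (4) therefore has a unique root $\ell_a^+(x)>0$, which is strictly increasing in $x$. By reflection, the root of the second equation is
$$\ell_a^-(x)=-\ell_{1-a}^+(-x)<0. \tag{10}$$

The probability $Q_u(W>z_a)$ exceeds $a$ for $u>0$ and is below $a$ for $u<0$. It follows that
$$
\{\ell_a>u\}=\begin{cases}\{W>z_a\}\cap\{X>c_u\},&u>0,\\ \{W>z_a\},&u=0,\\ \{W>z_a\}\cup\{X>c_u\},&u<0,\end{cases} \tag{11}
$$
where $c_u$ is the unique finite number giving this event $Q_u$-probability $a$.

(b) The likelihood ratio $dQ_u/dQ_0$ is $\xi_u=\exp(uX-u^2/2)$. For $u>0$,
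$$a^{-1}Q_u(W>z_a,X>x)=E_0\{\xi_uI(X>x)\mid W>z_a\}.$$
The integrand is a nonconstant, nondecreasing function of $X$. Under $Q_0$, we have $X\mid W\sim N(\rho W,1-\rho^2)$, so its conditional mean is strictly increasing in $W$. Hence the displayed ratio is strictly decreasing in $a$.

At $u=\ell_a^+(x)$ the ratio is one. For $a'>a$ it is therefore below one, which gives $\ell_{a'}^+(x)>\ell_a^+(x)$. By (10), $\ell_a^-$ also increases in $a$. Finally, as $a$ increases, (4) can only change from the negative root to the positive root.

(c) There is nothing to prove for $u=0$. Otherwise let $k>0$ be the value of $\xi_\theta/\xi_u$ at $X=c_u$. Since $u<\theta$, the variable $\Xi=\xi_\theta-k\xi_u$ has the sign of $X-c_u$.

Preservation gives $I(\ell>u)\le I(W>z_a)$ for $u>0$, and the reverse inequality for $u<0$. Therefore
$$
Q_\theta(\ell>u)-kQ_u(\ell>u)\le
\begin{cases}E_0\{I(W>z_a)\Xi_+\},&u>0,\\ E_0\{I(W>z_a)\Xi+I(W\le z_a)\Xi_+\},&u<0.\end{cases} \tag{12}
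$$
By (11), the right side equals $Q_\theta(\ell_a>u)-ka$. This proves (5).

Equality requires $\{\ell>u\}$ to coincide with (11) almost everywhere. The event $\{W>z_a+\rho u\}$ does not. $\square$

## Appendix B: Cost of preserving the p-value

**Theorem 2.** *In (3), statements (6)–(9) hold for each fixed $\alpha\in(0,1/2)$.*

We begin with bounds on the roots. Put $r=[2\log\{1/(\rho\varphi(z+1))\}]^{1/2}$, so that $r>z+1$.

**Lemma 1.** *For $a\in\{\alpha,1-\alpha\}$:*

*(i) $x-z_a\le\ell_a^+(x)\le x_++r$.*

*(ii) $\ell_a^+(x)-(x-z_a)\to0$ whenever $\rho x\to\infty$.*

*(iii) For fixed $x$, $\ell_a^+(x)/r\to1$ as $\rho\to0$.*

**Proof**

At $u=\ell_a^+(x)$,
$$\Phi(u-x)-\Phi(z_a-\rho u)\le a\le\Phi(u-x).$$
This gives the lower bound in (i), and then (ii).

At $u=x_++r>1$, we have $Q_u(W>z_a)\ge\Phi(\rho-z_a)\ge a+\rho\varphi(z+1)$. Also, $Q_u(X\le x)\le e^{-r^2/2}=\rho\varphi(z+1)$. Thus $Q_u(W>z_a,X>x)\ge a$, which completes (i).

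For (iii), take $u=\zeta r$ with $0<\zeta<1$. Then
$$Q_u(W>z_a,X>x)\le a+\rho u-Q_u(W>z_a,\ x-1<X\le x).$$
On $x-1<X\le x$, the conditional probability of $W>z_a$ tends uniformly to $a$. The last probability is thus $\rho^{\zeta^2+o(1)}$, which eventually exceeds $\rho u$. Hence $\ell_a^+(x)>\zeta r$ for small $\rho$. Together with (i), this proves (iii). $\square$

**Proof of Theorem 2**

Let
$$H(\theta)=E_\theta(\theta-\ell_\alpha)_+=\int_{-\infty}^\theta Q_\theta(\ell_\alpha\le u)\,du.$$
By (10), $R(\theta,\rho)=H(\theta)+H(-\theta)$. Lemma 1(i) and (10) give
$$
\theta_+I(W\le z)\le(\theta-\ell_\alpha)_+\le\theta_+I(W\le z)+|X-\theta|+r. \tag{13}
$$

*Statement (6).* The upper bound follows from Theorem 1(c). The lower bound follows because $\{X>u+z\}$ is the unique most powerful level-$\alpha$ test of $u$ against $\theta>u$, and differs from (11).

As $|\theta|\to\infty$, Lemma 1(ii) and (10) show that $\ell_\alpha-(X-z)\to0$ in probability. The term $\theta_+I(W\le z)$ tends to zero in mean, so (13) supplies uniform integrability. Hence $H(\theta)\to\Psi(z)$.

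*Statement (8).* Taking expectations in (13) gives
$$0\le R(\theta,\rho)-|\theta|\Phi(z-\rho|\theta|)\le2r+2.$$
Maximize over $\theta$ and use $\rho r\to0$.

*Statement (9).* Write $W=\rho X+\varepsilon X'$, where $\varepsilon=(1-\rho^2)^{1/2}$ and $X'$ is an independent standard normal variable. Then $H(0)=E_0\{\ell_{1-\alpha}^+(-X)I(W\le z)\}$. Lemma 1(i), (iii) and dominated convergence give $H(0)/r\to P(X'\le z)=1-\alpha$.

*Statement (7).* Assume $\rho\ge1/2$. All constants in the $O$-terms below depend only on $z$. Define
$$
\Delta_u(x)=I(x>u+z)-Q_0(\ell_\alpha>u\mid X=x),\qquad
\mu_j(u)=\int|\Delta_u(x)|\,|x-u-z|^j\,dx .
$$
Note that $\Delta_u(x)(x-u-z)\ge0$. Since $X$ is sufficient and both limits are exact,
$$
H(\theta)-\Psi(z)=\int_{-\infty}^\theta\!\int\Delta_u(x)\varphi(x-\theta)\,dx\,du,\qquad
\int\Delta_u(x)\varphi(x-u)\,dx=0. \tag{14}
$$

By the second identity, we may replace $\varphi(x-\theta)$ in the first by
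$$\varphi(x-\theta)-\varphi(u+z-\theta)\,\varphi(x-u)/\varphi(z).$$
At $x=u+z$, this function vanishes and has derivative $(\theta-u)\varphi(\theta-u-z)$. Its second derivative is $O(1)$ everywhere. The function $s\mapsto s_+\varphi(s-z)$ is Lipschitz, so Taylor's theorem gives, uniformly in $\theta$,
$$
H(\theta)-\Psi(z)=\theta_+\varphi(\theta-z)\int\mu_1(u)\,du+O\Big(\int\{|u|\mu_1(u)+\mu_2(u)\}\,du\Big). \tag{15}
$$

We evaluate these integrals over $u>0$. The calculation does not use the sign of $z$, so (10) gives the same answer over $u<0$.

Substitute $u=\varepsilon s$, $x=z+\varepsilon y$ and $c_u=z+\varepsilon y_s$. By (11), $y_s<s$. Put
$$\omega(y)=Q_0(W>z\mid X=x)=\Phi\{\rho y-z\varepsilon/(1+\rho)\}.$$
Then
$$
\varepsilon^{-j-1}\mu_j(\varepsilon s)=\int_{y_s}^s(s-y)^j\omega(y)\,dy+\int_s^\infty(y-s)^j\{1-\omega(y)\}\,dy, \tag{16}
$$
and the second identity in (14) becomes
$$
\int_{y_s}^s\omega(y)\,\varphi\{z+\varepsilon(y-s)\}\,dy=\int_s^\infty\{1-\omega(y)\}\,\varphi\{z+\varepsilon(y-s)\}\,dy. \tag{17}
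$$

We have $\omega(y)=O(e^y)$ and $1-\omega(y)=O(e^{-y})$. The right side of (17) is therefore $O(e^{-s})$. The left integrand is bounded away from zero on $[s-1,s]$, so $\min(s-y_s,1)=O(e^{-s})$.

It follows that (16) is $O(e^{-s})$ for $j=1,2$ and large $s$. For bounded $s$, it is $O(1)$ by the tail bounds on $\omega$. Thus the remainder in (15) is $O(\varepsilon^4)$, and dominated convergence applies to (16).

Fix $s$ and let $\varepsilon\to0$. After division by $\varphi(z)$, equation (17) tends to $\Psi(s)-\Psi(y_s)=\Psi(-s)$. Its left side is strictly monotone in $y_s$, and $\Psi(s)-\Psi(-s)=s$. Hence $y_s\to\Psi^{-1}(s)$.

The region $\{s>0,\ \Psi^{-1}(s)<y<s\}$ equals $\{y_+<s<\Psi(y)\}$. Fubini's theorem then gives
$$
\varepsilon^{-3}\int_0^\infty\mu_1(u)\,du\to\frac12\int\Phi(y)\{\Psi(-y)^2-(-y)_+^2\}\,dy+\frac12\int_0^\infty y^2\bar\Phi(y)\,dy=\frac12\int\bar\Phi\,\Psi^2 .
$$

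Expanding $\Psi^2$ and using symmetry,
$$\int\bar\Phi\,\Psi^2=\frac12\int y^2\Phi\bar\Phi+\frac12\int\varphi^2.$$
Here $\int\varphi^2=1/(2\sqrt\pi)$, and two integrations by parts give
$$\int y^2\Phi\bar\Phi=\frac23\int(y^2+2)\varphi^2=\frac5{6\sqrt\pi}.$$
Adding the two half-lines yields $\varepsilon^{-3}\int\mu_1\to2/(3\sqrt\pi)$. Inserting this in (15), for $\theta$ and $-\theta$, proves (7). $\square$

## Appendix C: One-step implementation

**Theorem 3.** *Let $P_n,P\in\mathcal P_K$ have effects $\beta_n\to\beta$, and suppose that the observed-data laws converge in total variation. Compute $g^*$, $\lambda$ and, if $\beta=0$, $\mathcal I$ and $\rho$ under $P$. Suppose that $\hat g$ and $\hat h$ are bounded by a constant and that, for each half of the sample,*
$$E_{\mathbf L}\int_0^\tau\{|\hat g-g^*|+|\hat h-\lambda|\}\,dt\to0$$
*in $P_n$-probability. The limits of Section 3.7 are then defined with probability tending to one, and the following hold.*

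*(a) Whenever they are defined, they increase in $a$ and preserve the $p$-value.*

*(b) If $\beta=0$ and $\sqrt{n\mathcal I}\,\beta_n\to\theta$, then $\sqrt{n\mathcal I}\,\hat\ell_a$ converges in distribution to $\ell_a(X,W;\rho)$ under $Q_\theta$, jointly for finitely many $a$.*

*(c) If $\sqrt n|\beta_n|\to\infty$, then $\hat\ell_a=\hat\beta-z_a\hat s+o_p(n^{-1/2})$.*

*(d) In all cases, $P_n(\hat\ell_a>\beta_n)\to a$.*

The proof rests on two lemmas. Write $\Gamma(g,h)=-E\{\dot U(\beta;g,h)\}$ and $\bar y(t\mid\mathbf L)=E\{Y(t)\mid Z=0,\mathbf L\}$.

**Lemma 2.** *For a law in $\mathcal P_K$ and bounded $g,h$, we have $E\{U(\beta;g,h)\}=0$ and*
$$\Gamma(g,h)=\eta(1-\eta)\,E\int_0^\tau g\,\bar y\,\{m'+(h-\lambda)m\}\,dt. \tag{18}$$
*In particular, $\Gamma(g^*,\lambda)>0$. If $\beta=0$, then $\Gamma(g,h)=E\{U(0;g,h)U^*\}$ and $\Gamma(1,\lambda^\circ)>0$, so $\rho>0$.*

**Proof**

Let $F(t,b)=E\{I(\tilde T\ge t)e^{bA(t)}\mid Z=1,\mathbf L\}$ and $G(t)=P(C\ge t\mid\mathbf L)$. Assumption 2 and the product rule give
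$$E\{U(b;g,h)\}=\eta(1-\eta)\,E\int_0^\tau gG\{-\partial_tF-hF+S_0'+hS_0\}\,dt.$$
By (2), $F=S_0$ and $\partial_bF=S_0m$ at $b=\beta$. This proves unbiasedness and (18). Since $m'=1$ on $(0,t_2)$, we obtain $\Gamma(g^*,\lambda)>0$.

Now let $\beta=0$. Then $Z$ is independent of $(T,\delta,\mathbf L)$. The process $M=N-\int Y\lambda\,dt$ is a martingale in the filtration generated by $(Z,\mathbf L,N,Y)$, which omits the treatment history. We have $U^*=(Z-\eta)\int g^*dM$ and
$$U(0;g,h)=(Z-\eta)\Big\{\int g\,dM+\int g(\lambda-h)Y\,dt\Big\}.$$
The martingale property gives
$$E\Big(\int g\,dM\int g^*dM\,\Big|\,\mathbf L\Big)=\int g\,\bar y\,m'\,dt,\qquad E\Big\{Y(t)\int g^*dM\,\Big|\,\mathbf L\Big\}=-\bar y(t)m(t).$$
Hence $E\{U(0;g,h)U^*\}$ equals (18).

Finally, direct differentiation and $\int YD\,dt=A(T)$ give
$$\Gamma(1,\lambda^\circ)=\eta(1-\eta)\,E\Big\{(1-\delta)A(T)+\int YA\lambda^\circ\,dt\,\Big|\,Z=1\Big\}>0.\qquad\square$$

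**Lemma 3.** *Let $P_n\to P$ as in Theorem 3. If $\beta=0$, then $\max_i|\hat U_i^\circ-U_i^\circ|=o_p(1)$. If also $\beta_n=O(n^{-1/2})$, then*
$$W_n=\{nE(U^{\circ2})\}^{-1/2}\sum_iU_i^\circ+o_p(1).$$
*If $\sqrt n\beta_n\to\pm\infty$, whatever the value of $\beta$, then $W_n\to\pm\infty$ in probability.*

**Proof**

The statistic $W_n$ is an increasing function of $\sum\hat U_i^\circ/(\sum\hat U_i^{\circ2})^{1/2}$, and that function tends to the identity. It suffices to study this ratio.

The at-risk probability is bounded below. Hence $\hat\Lambda\to\Lambda^\circ=\int\lambda^\circ$ uniformly in probability. When $\beta=0$, also $\bar Z\to\eta$ uniformly. This proves the first claim.

The definition of $\hat\Lambda$ gives
$$\sum_i\hat U_i^\circ=\sum_i(Z_i-\eta)\{\delta_i-\hat\Lambda(T_i)\}. \tag{19}$$
For the second claim, we must show that $n^{-1/2}\sum(Z_i-\eta)f(T_i)=o_p(1)$ at $f=\hat\Lambda-\Lambda^\circ$. This $f$ has supremum norm $o_p(1)$ and variation $O_p(1)$.

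Functions with uniformly bounded norm and variation, multiplied by $Z-\eta$, have a finite uniform entropy integral. They are therefore Donsker uniformly in the law [13, Section 2.8], and the centered sum is $o_p(1)$.

Differentiating (2) shows that the laws of $\tilde T\wedge\tau$ in the two arms, given $\mathbf L$, differ by $O(|\beta_n|)$ in total variation. The centering term is thus $O(\sqrt n|\beta_n|\,\|f\|_\infty)=o_p(1)$.

For the last claim, let $\beta_n>0$. By (2), survival given $\mathbf L$ is at least as high in the experimental arm at all times. Since $A(\tau)\ge t_2$ for surviving control patients, the difference at $\tau$ is at least a constant multiple of $\beta_n$. Assumptions 2 and 3 then give, for some $c>0$,
$$E\{(Z-\eta)Y(t)\}\le0,\qquad E\{(Z-\eta)\delta\}\ge c\beta_n.$$

The corresponding sample means have errors $O_p(n^{-1/2})$, uniformly in $t$. Writing $\hat\Lambda(T_i)=\int Y_i\,d\hat\Lambda$ shows that (19) is at least $cn\beta_n-O_p(\sqrt n)$. Also, $|\hat U_i^\circ|\le1+\hat\Lambda(\tau)=O_p(1)$. Hence $W_n\to\infty$. For $\beta_n<0$, the signs are reversed. $\square$

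**Proof of Theorem 3**

Part (a) follows from Theorem 1, because $0<\hat\rho<1$.

The estimating function in step 2 is increasing in $b$ and unbiased by (2). On $|b|\le K+1$, its average derivative is bounded away from zero with probability tending to one. Thus $\hat\beta_0-\beta_n=O_p(n^{-1/2})$.

On the same range, $U$ and its first two derivatives in $b$ are bounded. Given the other half of the sample, $U(\beta_n;\hat g,\hat h)-U(\beta_n;g^*,\lambda)$ has mean zero by Lemma 2. Its second moment is $o_p(1)$, by consistency and the bounded hazards. The corresponding difference in $\dot U$ also vanishes in mean. Chebyshev's inequality and a Taylor expansion give
$$
\sqrt n(\hat\beta-\beta_n)=\frac{n^{-1/2}\sum_iU_i(\beta_n;g^*,\lambda)}{\Gamma(g^*,\lambda)}+o_p(1),\qquad
n\hat s^2\to\frac{E\{U(\beta;g^*,\lambda)^2\}}{\Gamma(g^*,\lambda)^2}. \tag{20}
$$
The experimental arm contributes positive variance, so the last limit is positive. By the Lindeberg theorem, $(\hat\beta-\beta_n)/\hat s$ is asymptotically standard normal. If $\beta=0$, Lemma 3 also gives $\hat\rho\to\rho$.

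For (b), expand
$$n^{-1/2}\sum_iU_i^\circ=n^{-1/2}\sum_iU_i(\beta_n;1,\lambda^\circ)+\sqrt n\beta_n\Gamma(1,\lambda^\circ)+o_p(1).$$
Lemma 2 gives $\Gamma(g^*,\lambda)=\mathcal I$ and $\Gamma(1,\lambda^\circ)=\rho\{\mathcal I\,E(U^{\circ2})\}^{1/2}$. With (20) and Lemma 3, this shows that $(\hat\beta/\hat s,W_n)$ converges to (3).

The equations in (4) are jointly continuous and strictly monotone in $u$, including at $\rho=1$. Their root is therefore continuous in $(x,w,\rho)$ for $w\ne z_a$ and $0<\rho\le1$. The continuous mapping theorem proves (b). When $\rho=1$, the limit is $X-z_a$.

For (c), pass to a subsequence on which $\beta_n$ has one sign, say positive. Then $W_n\to\infty$ by Lemma 3. Moreover, $\hat\rho\hat\beta/\hat s\to\infty$. This follows from $\hat\rho\to\rho>0$ if $\beta=0$, and from $\hat\rho\ge n^{-1/4}$ otherwise. Lemma 1(ii), whose proof holds at every level, gives (c). Negative effects follow from (10).

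Every subsequence has a further subsequence covered by (b) or (c). In case (b), $Q_\theta(\ell_a>\theta)=a$ and $Q_\theta(\ell_a=\theta)=0$. In case (c), asymptotic normality applies. This proves (d). $\square$

## Appendix D: Lower bound in the trial

**Theorem 4.** *Let $P\in\mathcal P_K$ have zero effect.*

*(a) Let $\{P_\beta\}$ be laws satisfying (1) and assumptions 1–3, where $P_\beta$ has effect $\beta$ and $P_0=P$. Suppose that the observed-data laws are differentiable in quadratic mean at zero, with score $V$ and information $\mathcal I_V>0$. Put $\rho=\operatorname{corr}(U^\circ,V)$, and suppose that $\rho<1$. Let $P_{n,u}$ be the law of the sample at effect $b_n(u)=u/\sqrt{n\mathcal I_V}$.*

*Consider any lower limits $\tilde\ell_n$ such that*
$$\limsup_nP_{n,u}\{\tilde\ell_n>b_n(u)\}\le a\ \text{ for all }u,\qquad P_{n,0}\{I(\tilde\ell_n>0)\ne I(W_n>z_a)\}\to0.$$
*Then, for all $u<\theta$,*
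$$\limsup_nP_{n,\theta}\{\tilde\ell_n>b_n(u)\}\le Q_\theta(\ell_a>u). \tag{21}$$
*The mirror statement holds for upper limits. For an interval formed from two such limits with $a=\alpha$,*
$$\liminf_n\sqrt{n\mathcal I_V}\;E_{n,\theta}(\text{extended length})\ge R(\theta,\rho).$$

*(b) Suppose that, under $P$, either $C\ge\tau$ almost surely, or the hazard of death given $\mathbf L$ does not depend on the treatment history. Then there is a submodel in $\mathcal P_{2K}$ with score $V=U^*$. Along it, under the conditions of Theorem 3, the limits of Section 3.7 attain equality in (21) for all $a$ and $u<\theta$.*

**Proof**

(a) Differentiating $E_\beta\{U(\beta;1,\lambda^\circ)\}=0$ gives $E(U^\circ V)=\Gamma(1,\lambda^\circ)$. Thus $\rho>0$ by Lemma 2.

Let $\xi_{n,u}=dP_{n,u}/dP_{n,0}$ and $X_n=(n\mathcal I_V)^{-1/2}\sum_i V_i$. Differentiability in quadratic mean gives $\log\xi_{n,u}=uX_n-u^2/2+o_p(1)$ under $P_{n,0}$ [12, Theorem 7.2]. The laws are therefore mutually contiguous, and the likelihood ratios are uniformly integrable. By Lemma 3, $(W_n,\xi_{n,u},\xi_{n,\theta})$ converges to $(W,\xi_u,\xi_\theta)$ under $Q_0$.

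By contiguity, preservation fails with vanishing probability under each $P_{n,u}$. For $u\ne0$, the argument for (12) consequently applies up to $o(1)$, with the same $k$, and with $W_n$ and $\xi_{n,\theta}-k\xi_{n,u}$ in place of $W$ and $\Xi$. By uniform integrability, its right side tends to $Q_\theta(\ell_a>u)-ka$. This proves (21) for $u\ne0$. For $u=0$, both sides equal $Q_\theta(W>z_a)$.

Upper limits follow by reflection. The length bound follows by integrating the complementary probabilities over $u$ and applying Fatou's lemma.

(b) We construct the submodel and then compute its score.

*The control arm.* Let $\tilde M$ be the uncensored version of $M$, and put $B=\int_0^\tau g^*d\tilde M$. This is a bounded function of $(\tilde T\wedge\tau,\mathbf L)$ with mean zero given $(Z,\mathbf L)$.

Keep the law of $(Z,\mathbf L,C)$ fixed. In the control arm, multiply the joint law of $\tilde T\wedge\tau$ and the treatment history, given $\mathbf L$, by $1+\beta(1-\eta)B$. The resulting history-specific death hazard $\nu_\beta$ equals $\nu_0\{1+O(\beta)\}$, uniformly.

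*The potential outcomes.* Given $\mathbf L$, draw a latent crossover time $T_c\in\{t_2,\dots,t_J,\infty\}$, independently of $(Z,C)$. For its discrete hazards, use the crossover probabilities among surviving, unswitched patients in the law just defined.

Under a treatment path $d$, let the hazard of death be
$$\nu_\beta(t\mid T_c,\mathbf L)+\beta\{d(t)-I(t<T_c)\},$$
where $\nu_\beta$ is evaluated at the history determined by $T_c$. This hazard is positive for small $\beta$. Couple all treatment paths through one independent exponential variable, and let control patients cross over at $T_c$.

This reproduces the prescribed control arm. Model (1) holds given $T_c$, and hence also after averaging over it. Assumptions 1 and 2 hold by construction.

*The score.* Let $\lambda_{0,\beta}$ and $\lambda_{1,\beta}$ be the hazards given $\mathbf L$ in the two arms. Let $E_t$ and $\operatorname{cov}_t$ condition on $\tilde T\ge t$, $Z=1$ and $\mathbf L$ under $P_\beta$. By (2),
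$$\lambda_{0,\beta}=\lambda_{1,\beta}-\partial_t\log E_t\{e^{\beta A(t)}\}.$$
Moreover, uniformly in $(t,\mathbf L)$,
$$\partial_tE_t(e^{\beta A})=\beta E_t(De^{\beta A})-\operatorname{cov}_t(e^{\beta A},\nu_\beta)=\beta m'+O(\beta^2),$$
because $m'=E_t(D)-\operatorname{cov}_t(A,\nu_0)$ under $P$. Thus $\lambda_{0,\beta}=\lambda_{1,\beta}\{1-\beta g^*+O(\beta^2)\}$. In particular, $P_\beta\in\mathcal P_{2K}$ for small $\beta$.

This change of hazard multiplies the survival likelihood by $1-\beta B+O(\beta^2)$. Relative to $P$, the likelihood ratio in the experimental arm is therefore $1-\beta\eta B+O(\beta^2)$. Combining the arms, the likelihood ratio of the observed data $\mathcal O$ is, uniformly,
$$1+\beta(Z-\eta)E(B\mid\mathcal O)+O(\beta^2).$$

With complete follow-up, $E(B\mid\mathcal O)=B=\int g^*dM$. If instead the hazard does not depend on treatment history, $\tilde M$ remains a martingale when that history and $C$ are added to the filtration. Optional stopping then gives $E(B\mid\mathcal O)=\int g^*dM$ again.

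In either case, the submodel is differentiable in quadratic mean with score $U^*$. Theorem 3(b) now gives equality in (21). $\square$
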